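# Exactly Corrected and Efficient Stochastic Gradient Descent under General Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic optimization from inputs contaminated by additive noise of known law. Complex-corrected SGD solves this problem for entire scores of exponential type $a$ when the noise is Gaussian or belongs to a special symmetric class. We construct an exactly unbiased gradient, using one score evaluation per step, for every noise law in every dimension, provided that noise and input have an exponential moment of some order $b>2a$. The factor $2$ cannot be reduced. The convex, strongly convex and nonconvex rates are preserved. With control variates learned online, the averaged iterate has a limiting covariance equal to the local minimax constant, which we determine exactly. Even for Gaussian noise, this improves the earlier covariance by a factor that can be arbitrarily large. Finally, we characterize the noise laws for which finitely many input derivatives can replace analyticity. For all other laws with an exponential moment, some infinitely smooth loss admits no polynomial minimax rate.

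## 1 Introduction

We wish to minimize

$$F(\theta)=\mathbb E\,\ell(\theta;Z)$$

from a stream of observations $W=Z+U$, where the error $U$ is independent of $Z$ and has a known law $\nu$. Substituting $W$ into the score $g=\nabla_\theta\ell$ generally leads SGD to the wrong point.

Complex-corrected SGD (CCSGD) [1] uses $\operatorname{Re}g^{\mathbb C}(\theta;W+iV)$ instead, with a simulated $V$. Its main theorems give convergence rates and central limit laws for Gaussian errors and entire scores. Its extension to other errors needs symmetry, the existence of a conjugate law for $V$, and a restriction on the type of the score. Its limiting covariance contains simulation noise, and no lower bound is given. We strengthen these theorems in three ways.

1. *Every noise law.* The convergence rates hold under one exponential moment condition, with a sharp constant. The noise may be skewed, discrete or dependent across coordinates, and its characteristic function may vanish.
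2. *Optimal fluctuations.* The central limit laws hold with the smallest covariance of any exact correction. For the averaged iterate, no estimator does better in the local minimax sense.
3. *Non-analytic scores.* Finite smoothness suffices exactly when the characteristic function of the noise is slowly decreasing.

The method writes the score as a mixture of exponentials. It then moves each frequency to a small complex circle on which the Laplace transform of the noise can safely be inverted.

## 2 Related work

Table 1. Closest results on exact correction and efficiency.

| Work | Main result | Relation to this paper |
|---|---|---|
| Stefanski [18]; Novick–Stefanski [13] | Gaussian complex correction; necessity of entire scores | We determine which noise laws allow finite smoothness. |
| CCSGD [1] | Rates and limit laws for Gaussian or conjugate noise | Extended to all noise laws, with optimal covariance. |
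| Dufraiche et al. [6] | Unbiased SGD by inverting the Weierstrass transform | Gaussian feature noise; exactness needs a closed form or an infinite series. |
| Calmon et al. [3]; [5] | Unbiased estimators for particular privacy mechanisms | For general noise they treat polynomials. |
| Belomestny–Goldenshluger [2] | Scalar density deconvolution with structured Fourier zeros | We assume nothing about the zero set. |
| Söhl–Trabs [17]; Trabs [19]; Groeneboom–Jongbloed [9] | Information bounds for linear functionals; efficient estimators for particular noise classes | Our bound is attained online for every noise law considered. |

Several ingredients are classical. Averaging over circles that avoid zeros comes from the theory of convolution equations of Malgrange [11] and Ehrenpreis [7]. Our slow-decrease condition is a fixed-radius variant of Ehrenpreis's. The mixture used for entire scores is a form of the Borel–Pólya representation, and contours chosen according to location appear in [2]. Minimizing variance by projecting out unbiased estimators of zero goes back to Lehmann and Scheffé [10]. Growing families of least-squares control variates are studied in [15], and within SGD in [12].

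**Our contributions**

1. *An algorithm.* We give a one-evaluation exact oracle with a relative variance bound for general noise (Lemma 3.3, Theorem 4.1).
2. *An attained efficiency bound.* Convolution with $\nu$ need not be injective, so exact corrections need not be unique. We learn the best one and prove that it gives the local minimax constant (Theorems 4.2 and 4.3).
3. *Two converses.* Neither the moment constant nor slow decrease can be relaxed (Theorem 4.4).

## 3 Frequency-Corrected SGD

Let $\Theta$ be either $\mathbb R^p$ or a compact convex subset. Let $Z\in\mathbb R^d$ have law $P$, and let $Q$ be the law of $W$. The score is jointly measurable and $\nabla F(\theta)=\mathbb Eg(\theta;Z)$. Dot products on $\mathbb C^d$ are bilinear. Put $\Phi(\zeta)=\mathbb Ee^{\zeta\cdot U}$ and $\varphi(y)=\Phi(iy)$. Call $\nu$ *slowly decreasing* if, for some $c_0>0$ and $m_0\ge0$,

$$\max_{\|x-y\|\le1}|\varphi(x)|\ge c_0(1+\|y\|)^{-m_0}\qquad(y\in\mathbb R^d).\tag{3.1}$$

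Uniform, two-point, Poisson, Laplace and gamma errors satisfy (3.1). Nondegenerate Gaussian errors do not.

**Assumption 3.1 (Exponential moment).** For known $a\ge0$ and $b>2a$, we have $\mathbb Ee^{b\|Z\|}+\mathbb Ee^{b\|U\|}<\infty$.

Fix $a<r<s<b/2$. Set $\lambda=r-a$ and $\delta=(s-r)/(2r+2)$, and let $\kappa=\kappa(\delta)$ be the constant of Lemma A.1.

**Assumption 3.2 (Score envelope).** There is a function $M$ with $M(\theta)^2\le A+B\|\nabla F(\theta)\|^2$ such that one of the following holds throughout $\Theta$.

- **(E)** $g(\theta;\cdot)$ has an entire extension with $\|g^{\mathbb C}(\theta;q)\|\le M(\theta)e^{a\|q\|}$.
- **(S)** Condition (3.1) holds and, for an integer $N\ge(d+1+\kappa m_0)/2$, $g(\theta;\cdot)$ is $C^{2N}$ with $\|\partial_z^\beta g(\theta;z)\|\le M(\theta)e^{a\|z\|}$ for $|\beta|\le2N$.

The assumptions of [1] imply Assumption 3.1 and (E), after increasing $a$ slightly. Indeed, their derivative bound gives $\|g^{\mathbb C}(\theta;q)-g(\theta;0)\|\le M(\theta)\|q\|e^{a\|q\|}$. Averaging at $q=Z$ then gives $\|g(\theta;0)\|\le\|\nabla F(\theta)\|+CM(\theta)$.

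**The oracle.** We draw a coefficient $\Lambda_\theta$, a frequency $\zeta$ and an anchor $\zeta_0$.

In case (E), take $\omega$ uniform on the unit sphere of $\mathbb C^d$ and an independent gamma variable $R$ with shape $d$ and rate $\lambda$. Put

$$\Lambda_\theta=(r/\lambda)^de^{-aR}g^{\mathbb C}(\theta;R\omega),\qquad\zeta=r\bar\omega,\qquad\zeta_0=0.$$

In case (S), take independent $X,Y$ with densities $\pi_1\propto e^{-\lambda\|x\|}$ and $\pi_2\propto(1+\|y\|)^{-d-1}$. Put

$$\Lambda_\theta=\frac{e^{-\zeta\cdot X}\,[(s^2-\Delta_z)^Ng](\theta;X)}{(2\pi)^d(s^2-\zeta\cdot\zeta)^N\pi_1(X)\pi_2(Y)},\qquad\zeta=\frac{rX}{\|X\|}+iY,\qquad\zeta_0=iY',$$

where $Y'$ is a Borel choice of maximizer of $|\varphi|$ on the closed unit ball about $Y$.

In both cases, let $\rho$ be the smallest maximizer over $[0,\delta]$ of $\min_{|\tau|=\rho}|\Phi(\zeta+\tau(\zeta_0-\zeta))|$. Draw $\tau$ uniformly on that circle and set $\zeta'=\zeta+\tau(\zeta_0-\zeta)$. Generate all these draws from a seed $\xi$ that is uniform on a cube. Define

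$$G^0(\theta;w,\xi)=\operatorname{Re}\frac{\Lambda_\theta\,e^{\zeta'\cdot w}}{\Phi(\zeta')},\qquad h_\theta(w)=\mathbb E_\xi G^0(\theta;w,\xi).\tag{3.2}$$

This takes one evaluation of $g^{\mathbb C}$ in case (E), and one of $(s^2-\Delta_z)^Ng$ in case (S).

**Control variates.** Let $\mathcal N$ be the space of continuous functions $k:\mathbb R^d\to\mathbb R$ such that

$$\mathbb Ek(z+U)=0\ \text{ for all }z,\qquad k(w)=O(e^{u\|w\|})\ \text{ for some }u<b/2.$$

Form a dictionary $\psi_1,\psi_2,\dots$ from two countable families.

- For each rational $u<b/2$, take a countable dense subset of $\{k\in\mathcal N:k=o(e^{u\|w\|})\}$ in the norm $\sup_w e^{-u\|w\|}|k(w)|$. This space is separable because it embeds in $C_0(\mathbb R^d)$.
- Take all products of $\cos(y\cdot w)$ or $\sin(y\cdot w)$, $y\in\mathbb Q^d$, with the nonconstant real Fourier basis functions of $\xi$.

The dictionary does not depend on $P$, and $\mathbb E\psi_j(z+U,\xi)=0$ for all $j$ and $z$. Rescale so that $|\psi_j|\le e^{u_j\|w\|}$ with $\max(s,b/4)\le u_1\le u_2\le\dots<b/2$. Write $\Psi_J=(\psi_1,\dots,\psi_J)^\top$. Let $J_n$ be the largest $J$ with $J^5\le n^{1-2u_J/b}$, so that $J_n\to\infty$.

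**Algorithm 1** Frequency-Corrected SGD

**Require:** deterministic $\theta_1\in\Theta$, step sizes $\eta_t$, noise law $\nu$. Start with $\hat k=0$.

For $n=1,2,4,8,\dots$:

1. For each $t\in I_n=\{n,\dots,2n-1\}$, observe a fresh $W_t$, draw a fresh $\xi_t$, and set
$$G_t^0=G^0(\theta_t;W_t,\xi_t),\qquad G_t=G^0_t-\hat k(W_t,\xi_t),\qquad\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_tG_t).$$
2. Let $K_n$ be the least-norm minimizer of $\sum_{t\in I_n}\|G_t^0-K\Psi_{J_n}(W_t,\xi_t)\|^2$ over $\|K\|_F\le J_n$. Set $\hat k=K_n\Psi_{J_n}$.

Step 2 needs no new score evaluations.

Say that the score is *continuous at $\theta^*$* if $\theta\mapsto g(\theta;z)$ is continuous there for each real $z$. In case (S), require the same of its $z$-derivatives up to order $2N$.

**Lemma 3.3 (Exact correction).** Under Assumptions 3.1–3.2:

1. $\mathbb E\,G^0(\theta;z+U,\xi)=g(\theta;z)$ for all $\theta\in\Theta$ and $z\in\mathbb R^d$.
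2. $(\mathbb E_\xi\|G^0(\theta;w,\xi)\|^4)^{1/4}\le CM(\theta)e^{s\|w\|}$, and $h_\theta$ is continuous.
3. If the score is continuous at $\theta^*$ and $M$ is bounded near $\theta^*$, then, as $\theta\to\theta^*$,
$$\sup_we^{-2s\|w\|}\,\mathbb E_\xi\|G^0(\theta;w,\xi)-G^0(\theta^*;w,\xi)\|^2\to0.$$

Theorems 4.1–4.3 use only these three properties of $G^0$. For Gaussian noise the CCSGD oracle also has them, so it may replace (3.2).

**Observed responses.** Noise-free coordinates $y$ are held fixed, and the construction is applied to the remaining coordinates. Suppose that Assumption 3.2 holds with an extra polynomial factor in $\|y\|$. Suppose also that the score, with its derivatives in case (S), is continuous in $(\theta,y)$. Then Lemma 3.3 holds for the full observation with a slightly larger $s<b/2$, and the theorems apply.

## 4 Main results

Assumptions 3.1–3.2 are in force in Theorems 4.1–4.3. Let $\eta_t=c/(t+\gamma)^\alpha$ with $c>0$, $\gamma\ge0$ and $1/2<\alpha\le1$. Write $\mathbb E_t$ for expectation given everything before step $t$.

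**Theorem 4.1 (Convergence for every noise law).** Let $F$ be $L$-smooth and bounded below on $\Theta$. Then $\mathbb E_tG_t=\nabla F(\theta_t)$ for every $t$, and $\Gamma^2:=\sup_t\mathbb E\|G_t\|^2<\infty$.

(a) If $F$ is convex with minimizer $\theta^*$, the step-weighted average $\bar\theta^\eta_T$ satisfies
$$\mathbb EF(\bar\theta_T^\eta)-F(\theta^*)\le\frac{\|\theta_1-\theta^*\|^2+\Gamma^2\sum_{t\le T}\eta_t^2}{2\sum_{t\le T}\eta_t}.$$

(b) If $F$ is $\mu$-strongly convex, then $\theta_t\to\theta^*$ almost surely. The mean squared error is $O(t^{-\alpha})$ if $\alpha<1$. For $\alpha=1$ it is $O(t^{-1})$, $O(t^{-1}\log t)$ or $O(t^{-2\mu c})$, according as $2\mu c$ is greater than, equal to or less than $1$.

(c) If $\Theta=\mathbb R^p$, then, without convexity,
$$\sum_{t\le T}\eta_t\mathbb E\|\nabla F(\theta_t)\|^2\le F(\theta_1)-\inf F+\tfrac12L\Gamma^2\sum_{t\le T}\eta_t^2.$$

Let $\Pi_{\mathcal N}$ be the coordinatewise projection in $L^2(Q)$ onto the closure of $\mathcal N$. For an interior minimizer $\theta^*$, define

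$$h_{\rm opt}=h_{\theta^*}-\Pi_{\mathcal N}h_{\theta^*},\qquad S_{\rm opt}=\mathbb E\,h_{\rm opt}(W)h_{\rm opt}(W)^\top.$$

Two continuous exact corrections with growth exponent below $b/2$ differ by an element of $\mathcal N^p$. Hence $S_{\rm opt}$ does not depend on our choice of oracle. It lies below the covariance of every such correction in the semidefinite order.

**Theorem 4.2 (Efficient limit laws).** In Theorem 4.1(b), suppose that $\theta^*$ is interior, the score is continuous at $\theta^*$, and $F$ has a Lipschitz Hessian near $\theta^*$. Put $H=\nabla^2F(\theta^*)$ and $\bar\theta_T=T^{-1}\sum_{t\le T}\theta_t$. If $\alpha<1$, then

$$\sqrt T(\bar\theta_T-\theta^*)=-\frac{H^{-1}}{\sqrt T}\sum_{t\le T}h_{\rm opt}(W_t)+o_p(1)\ \Rightarrow\ N(0,H^{-1}S_{\rm opt}H^{-1}),$$

and $\eta_t^{-1/2}(\theta_t-\theta^*)\Rightarrow N(0,\Sigma)$, where $H\Sigma+\Sigma H=S_{\rm opt}$.

If $\alpha=1$ and $c\lambda_{\min}(H)>1/2$, the last-iterate law holds with $H-I/(2c)$ in place of $H$. In that case $\sqrt T(\bar\theta_T-\theta^*)$ is asymptotically centered normal with covariance $\int_0^1E_c(x)S_{\rm opt}E_c(x)\,dx$, where $E_c(x)=c\,x^{cH-I}\int_x^1y^{-cH}dy$.

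Continuity of the score takes the place of the covariance continuity assumed in [1].

A *test function* is a continuous $f=O(e^{\beta\|z\|})$ with $\beta<b$. A *neighborhood* $\mathcal V$ of $P$ consists of the laws $P'$ with $P'e^{b\|z\|}<\infty$ and $|P'f_i-Pf_i|<\epsilon$, for finitely many test functions $f_i$ and some $\epsilon>0$.

**Theorem 4.3 (Exact local minimax risk).** Add to the conditions of Theorem 4.2 that, for $\theta$ near $\theta^*$, both $g$ and $\partial_\theta g$ are jointly continuous and bounded by $Ce^{a'\|z\|}$ with $a'<b$. For all $P'$ in a small neighborhood, $\theta\mapsto P'g(\theta;\cdot)$ then has a unique zero $\theta(P')$ in a fixed ball about $\theta^*$. For $v\in\mathbb R^p$ put

$$\mathcal R_T(\mathcal V)=\inf_{\hat\vartheta}\ \sup_{P'\in\mathcal V}T\,\mathbb E_{P'}\big(\hat\vartheta-v\cdot\theta(P')\big)^2,$$

where $\hat\vartheta$ ranges over all estimators based on $W_1,\dots,W_T$. Then

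$$\inf_{\mathcal V}\liminf_{T}\mathcal R_T(\mathcal V)=\inf_{\mathcal V}\limsup_{T}\mathcal R_T(\mathcal V)=v^\top H^{-1}S_{\rm opt}H^{-1}v.$$

The lower bound uses only compactly supported $P'$. It therefore also holds among sub-Gaussian laws.

**Theorem 4.4 (Sharpness).**

(a) Let $0<b<2a$ and $\ell=\frac12(\theta-e^{az})^2$. There is a Laplace error with $\mathbb Ee^{b|U|}<\infty$ for which $T$ times the minimax squared error tends to infinity. This holds over the latent densities lying between one half and twice the standard normal density.

(b) Suppose that $\mathbb Ee^{b\|U\|}<\infty$ for some $b>0$ and that (3.1) fails. There is a bounded $f\in C^\infty$, with all derivatives bounded, such that the following holds for $\ell=\frac12(\theta-f(z))^2$. The minimax squared error $\mathcal E_T$ over $\{P:Pe^{b\|z\|}\le1+2^{d/2}\}$ satisfies $\limsup_TT^\epsilon\mathcal E_T=\infty$ for every $\epsilon>0$.

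## 5 Explicit corrections

**Gaussian noise.** Let $U\sim N(0,\Omega)$. Uniqueness of Laplace transforms along the range of $\Omega$ gives $\mathcal N=\{0\}$. Thus $h_{\rm opt}(w)=\mathbb E_V\operatorname{Re}g^{\mathbb C}(\theta^*;w+iV)$, the classical integrated correction [18, 6]. Algorithm 1 attains its covariance without computing the integral.

Expand $g^{\mathbb C}(\theta^*;z+\Omega^{1/2}q)=\sum_\beta c_\beta(z)q^\beta$ and put $A_j=\sum_{|\beta|=j}\beta!\,\mathbb Ec_\beta(Z)c_\beta(Z)^\top$. For independent standard normal $X,X'$ and $\beta\neq0$, the variables $\operatorname{Re}(X+iX')^\beta$ are centered and orthogonal, with variances $2^{|\beta|-1}\beta!$. Their means given $X$ are Hermite polynomials, with variances $\beta!$. If $S_*^{(m)}$ is the oracle covariance of CCSGD with $m$ imaginary draws, it follows that

$$S_{\rm opt}=\operatorname{Cov}g(\theta^*;Z)+\sum_{j\ge1}A_j,\qquad S_*^{(m)}=S_{\rm opt}+\frac1m\sum_{j\ge2}(2^{j-1}-1)A_j.$$

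So CCSGD is inefficient for every fixed $m$, unless $g(\theta^*;\cdot)$ is almost surely affine on $Z+\operatorname{range}\Omega$.

Consider the example $g=\theta-\sin z$ of [1], with symmetric scalar $Z$ and noise variance $\sigma^2$. Then $S_*^{(1)}=\frac12(1+e^{2\sigma^2})\mathbb E\sin^2W$ and $S_{\rm opt}=e^{\sigma^2}\mathbb E\sin^2W$. Their ratio is $\cosh(\sigma^2)$.

**Two-point and uniform noise.** Let $U=\pm1$ with equal probabilities and $g=\theta-\cos(\pi z/2)$. No independent complex shift $D$ can correct this score, because $\mathbb E_U\cos(\pi(z+U+D)/2)=0$. Nevertheless $\theta-w\sin(\pi w/2)$ is an exact correction, and our theorems apply.

Here $\mathcal N$ consists of the continuous functions with $k(w+2)=-k(w)$. The sines and cosines of frequencies $(2j+1)\pi/2$ therefore suffice for the first part of the dictionary. For $U\sim\mathrm{Unif}[-1,1]$, use the frequencies $\pi j$, $j\ge1$.

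**Regression.** Let $\Theta$ be compact. The Poisson score $(e^{\theta\cdot z}-y)z$ satisfies (E) for any $a>\max_\Theta\|\theta\|$. The logistic score $((1+e^{-\theta\cdot z})^{-1}-y)z$ is not entire, but it satisfies (S) for any $a>0$ and any slowly decreasing noise. Neither example requires a correctly specified regression model.

## 6 Further work

The efficiency result is asymptotic, and we report no experiments. The oracle requires numerical access to $\Phi$, its variance bound can be exponential in $d$, and the dictionary grows slowly. Good finite-sample constants remain to be found. We also leave open the endpoint $b=2a$ and the least smoothness needed in (S).

## A Proofs of the main results

The positive constants $C,c'$ may change from line to line.

### A.1 Proof of Lemma 3.3

We first prove a minimum-modulus estimate of Cartan type.

**Lemma A.1.** For each $\delta>0$ there is $\kappa<\infty$ with the following property. If $\psi$ is holomorphic and $|\psi|\le1$ on $D=\{\tau:\operatorname{dist}(\tau,[0,1])<2\delta\}$, then

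$$\max_{0\le\rho\le\delta}\ \min_{|\tau|=\rho}|\psi(\tau)|\ge|\psi(1)|^\kappa.$$

*Proof.* Assume $\psi(1)\ne0$. The Riesz decomposition gives $-\log|\psi|=u+\sum_jG_D(\cdot,\tau_j)$. Here $u\ge0$ is harmonic, $G_D$ is the Green function, and the $\tau_j$ are the zeros of $\psi$.

Let $D'$ be the $3\delta/2$-neighborhood of $[0,1]$. By Harnack's inequality, a nonnegative harmonic function on $D'$ is bounded on $|\tau|\le\delta$ by $C$ times its value at $1$. This covers $u$ and the terms with $\tau_j\notin D'$.

If $\tau_j\in D'$, then $G_D(1,\tau_j)\ge c'$. On $|\tau|=\rho$ we also have
$$G_D(\tau,\tau_j)\le\log\frac{\operatorname{diam}D}{|\rho-|\tau_j||},$$
and the mean of the right side over $\rho\in[0,\delta]$ is at most $C$.

Summing, the mean over $\rho$ of $\max_{|\tau|=\rho}(-\log|\psi|)$ is at most $-\kappa\log|\psi(1)|$. ∎

**Mixture representation.** We claim that

$$\mathbb E[\Lambda_\theta e^{\zeta\cdot z}]=g(\theta;z).\tag{A.1}$$

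In case (E), $\|\Lambda_\theta\|\le CM(\theta)$. Monomials are orthogonal on the complex sphere, and $\mathbb E|\omega^\beta|^2=(d-1)!\,\beta!/(d-1+|\beta|)!$. If $g_j$ is the homogeneous Taylor term of degree $j$ of $g^{\mathbb C}(\theta;\cdot)$, then

$$\mathbb E_\omega\big[g^{\mathbb C}(\theta;R\omega)e^{rz\cdot\bar\omega}\big]=\sum_{j\ge0}\frac{(d-1)!\,(rR)^j}{(d-1+j)!}\,g_j(z).$$

The factor $(r/\lambda)^de^{-aR}$ changes the rate of $R$ from $\lambda$ to $r$. Under the new law each coefficient has mean one. Since $\sum_j\|g_j(z)\|<\infty$, Fubini's theorem gives (A.1).

In case (S), $\operatorname{Re}(s^2-\zeta\cdot\zeta)\ge s^2-r^2+\|\operatorname{Im}\zeta\|^2$ whenever $\|\operatorname{Re}\zeta\|\le r$. Hence $\|\Lambda_\theta\|\le CM(\theta)(1+\|Y\|)^{d+1-2N}$. For a real unit vector $e$, put

$$\mathcal B(x)=(2\pi)^{-d}\int\frac{e^{(re+iy)\cdot x}}{(s^2-(re+iy)\cdot(re+iy))^N}\,dy.$$

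Shifting the contour to $r=0$ shows that $\mathcal B$ is the Bessel kernel of $(s^2-\Delta)^{-N}$, whatever $e$ is. The choice $e=-x/\|x\|$ gives $|\mathcal B(x)|\le Ce^{-r\|x\|}$.

The identity $f(z)=\int\mathcal B(z-x)(s^2-\Delta)^Nf(x)\,dx$ holds for $f\in C_c^{2N}$. Because $r>a$, smooth cutoffs and dominated convergence extend it to $f=g(\theta;\cdot)$. Representing $\mathcal B(z-x)$ with $e=x/\|x\|$ now gives (A.1).

**Division by $\Phi$.** In both cases $\|\zeta_0-\zeta\|\le r+1$ and $\operatorname{Re}\zeta_0=0$. So $\|\operatorname{Re}(\zeta+\tau(\zeta_0-\zeta))\|\le s$ for $\tau\in D$. Apply Lemma A.1 to $\Phi(\zeta+\tau(\zeta_0-\zeta))/\mathbb Ee^{s\|U\|}$. This gives $|\Phi(\zeta')|\ge c'|\Phi(\zeta_0)|^\kappa$.

In case (E), $\Phi(\zeta_0)=1$. In case (S), $|\Phi(\zeta_0)|\ge c_0(1+\|Y\|)^{-m_0}$ and $2N\ge d+1+\kappa m_0$. Therefore $\|\Lambda_\theta/\Phi(\zeta')\|\le CM(\theta)$ in both cases. With dominated convergence, this proves part 2.

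Integrating over $U$ turns $e^{\zeta'\cdot(z+U)}/\Phi(\zeta')$ into $e^{\zeta'\cdot z}$. Its mean over the circle is $e^{\zeta\cdot z}$. Part 1 now follows from (A.1).

For part 3, note that $\zeta'$ does not depend on $\theta$. Also $\Lambda_\theta\to\Lambda_{\theta^*}$ for each seed. In case (E) this uses Vitali's theorem, since $\mathbb R^d$ is a set of uniqueness. Dominated convergence completes the proof. ∎

### A.2 Proof of Theorem 4.1

The control $\hat k$ is determined before it is used, and all dictionary elements are centered. Thus $\mathbb E_tG_t=\nabla F(\theta_t)$.

**Empirical norms.** Fix $\theta^\circ\in\Theta$ and put $G_*=G^0(\theta^\circ;\cdot,\cdot)$. Let $\|\cdot\|_2$ be the $L^2$ norm for $(W,\xi)$, and let $\|\cdot\|_{(n)}$ be its empirical version on $I_n$. Write $J=J_n$ and $\Psi=\Psi_J$.

Let $\Delta_n$ be $p+J^2$ times the operator norm of the difference between the empirical and true Gram matrices of $(G_*,\Psi)$. Then

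$$\big|\|f\|_{(n)}^2-\|f\|_2^2\big|\le\Delta_n\quad\text{for }f=K\Psi\text{ and }f=G_*-K\Psi,\quad\|K\|_F\le J.\tag{A.2}$$

Put $q=b/(2u_J)\in(1,2]$. By Lemma 3.3 and $\mathbb Ee^{b\|W\|}<\infty$, each product of two coordinates of $(G_*,\Psi)$ has $L^q$ norm at most $C$, uniformly in $J$. The von Bahr–Esseen inequality bounds the expected error of each Gram entry by $Cn^{-(1-1/q)}$. Summing over entries,

$$\mathbb E\Delta_n\le CJ^4n^{-(1-2u_J/b)}\le C/J_n\to0.\tag{A.3}$$

**Second moments.** Since $K=0$ is feasible, $\|K_n\Psi\|_{(n)}\le2\|G^0\|_{(n)}$, where $G^0$ denotes the computed values $G_t^0$. Hence $\|K_n\Psi\|_2^2\le4\|G^0\|_{(n)}^2+\Delta_n$. Lemma 3.3 gives $\mathbb E_t\|G_t^0\|^2\le C(1+\|\nabla F(\theta_t)\|^2)$. Consequently

$$\mathbb E\|G_t\|^2\le C\Big(1+\max_{i\le t}\mathbb E\|\nabla F(\theta_i)\|^2\Big).$$

This is bounded if $\Theta$ is compact. If $\Theta=\mathbb R^p$, put $f_t=\mathbb EF(\theta_t)-\inf F$. Smoothness gives $\mathbb E\|\nabla F(\theta_t)\|^2\le2Lf_t$ and

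$$f_{t+1}\le f_t-\eta_t\mathbb E\|\nabla F(\theta_t)\|^2+\tfrac12L\eta_t^2\mathbb E\|G_t\|^2.$$

So $1+\max_{i\le t}f_i$ grows by a factor of at most $1+C\eta_t^2$ per step, and is bounded. Thus $\Gamma<\infty$. Summing the last display proves (c).

**Convex cases.** With $e_t=\theta_t-\theta^*$, nonexpansiveness of the projection gives

$$\mathbb E_t\|e_{t+1}\|^2\le\|e_t\|^2-2\eta_t\nabla F(\theta_t)\cdot e_t+\eta_t^2\mathbb E_t\|G_t\|^2.\tag{A.4}$$

Summation and convexity prove (a).

For (b) we use the standard comparison [4] for nonnegative sequences that eventually satisfy

$$x_{t+1}\le(1-\beta\eta_t)x_t+C\eta_t^2,\qquad\beta>0.\tag{A.5}$$

If $\alpha<1$ or $\beta c>1$, then $x_t=O(\eta_t)$, and $x_t=o(\eta_t)$ when the last term is $o(\eta_t^2)$. If $\alpha=1$, then $x_t=O(t^{-1}\log t)$ for $\beta c=1$, and $x_t=O(t^{-\beta c})$ for $\beta c<1$.

Taking expectations in (A.4) gives (A.5) with $\beta=2\mu$, and hence the rates. The last term of (A.4) is almost surely summable. By the Robbins–Siegmund theorem [16], $\|e_t\|^2$ converges almost surely. Its limit is zero by mean-square convergence. ∎

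### A.3 Proof of Theorem 4.2

**The gradient noise becomes optimal.** Take $\theta^\circ=\theta^*$. The quantity $\|G^0(\theta;\cdot,\cdot)-G_*\|_2^2$ tends to zero as $\theta\to\theta^*$, and is at most $C(1+\|\theta-\theta^*\|^2)$. It is therefore at most $\epsilon+C_\epsilon\|\theta-\theta^*\|^2$ for every $\epsilon>0$. Hence

$$\mathbb E\|G_t^0-G_*(W_t,\xi_t)\|^2\to0.\tag{A.6}$$

Fix a finite linear combination $k^\circ$ of dictionary elements, with coefficients in $\mathbb R^p$. It is feasible for all large $n$. Optimality of $K_n$ and (A.2) give

$$\|G_*-K_n\Psi\|_2^2\le\Delta_n+\big(\|G_*-k^\circ\|_{(n)}+2\|G^0-G_*\|_{(n)}\big)^2.$$

By (A.3) and (A.6), $\limsup_n\mathbb E\|G_*-K_n\Psi\|_2^2\le\|G_*-k^\circ\|_2^2$.

Trigonometric functions with rational frequencies are total in $L^2(Q)$. The closed span of the dictionary is thus $\overline{\mathcal N}\oplus\{f:\mathbb E[f\mid W]=0\}$. The residual of $G_*$ after projection onto this span is $h_{\rm opt}$. Taking the infimum over $k^\circ$ and using Pythagoras,

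$$\mathbb E\|G_*-K_n\Psi-h_{\rm opt}\|_2^2\to0.$$

Also $\mathbb Eh_{\rm opt}(W)=\nabla F(\theta^*)=0$. We conclude that

$$G_t=He_t+r_t+h_{\rm opt}(W_t)+\varepsilon_t,\qquad\mathbb E_t\varepsilon_t=0,\quad\mathbb E\|\varepsilon_t\|^2\to0,$$

where $r_t=\nabla F(\theta_t)-He_t$. The locally Lipschitz Hessian and global smoothness give $\|r_t\|\le C\|e_t\|^2$.

Write $e_{t+1}=e_t-\eta_tG_t+d_t$, where $d_t$ is the effect of the projection. Since $\sum_t\eta_t^2\mathbb E\|G_t\|^2<\infty$, we have $\eta_tG_t\to0$ almost surely. As $\theta^*$ is interior, $d_t=0$ for all large $t$, almost surely.

**Averaging for $\alpha<1$.** Following [14], write

$$H\sum_{t\le T}e_t+\sum_{t\le T}h_{\rm opt}(W_t)=\sum_{t\le T}\frac{e_t-e_{t+1}}{\eta_t}+\sum_{t\le T}\frac{d_t}{\eta_t}-\sum_{t\le T}r_t-\sum_{t\le T}\varepsilon_t.$$

Summation by parts and $\mathbb E\|e_t\|=O(t^{-\alpha/2})$ bound the first sum on the right by $O(T^{\alpha/2})$ in $L^1$. The second is almost surely bounded. The third is $O(T^{1-\alpha})$ in $L^1$, and the fourth is $o(\sqrt T)$ in $L^2$. This proves the expansion and the averaged limit law.

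**The remaining laws.** Let $e_1'=0$ and $e'_{t+1}=(I-\eta_tH)e'_t-\eta_th_{\rm opt}(W_t)$. Choose $0<\mu'<\lambda_{\min}(H)$, with $2\mu'c>1$ if $\alpha=1$. Choose a ball about $\theta^*$ on which $\nabla F(\theta)\cdot(\theta-\theta^*)\ge\mu'\|\theta-\theta^*\|^2$.

For large $t_0$, let $\iota_t$ indicate that $\theta_{t_0},\dots,\theta_t$ all lie in this ball. Multiplying (A.4) by $\iota_t$ and applying (A.5) gives $\mathbb E[\|e_t\|^2\iota_t]=O(\eta_t)$.

Let $E$ be the event that $\iota_t=1$ and $d_t=0$ for all $t\ge t_0$. On $E$ we have $e_t-e'_t=x_t+y_t$, where $x_{t_0}=e_{t_0}-e'_{t_0}$, $y_{t_0}=0$, and

$$x_{t+1}=(I-\eta_tH)x_t-\eta_tr_t\iota_t,\qquad y_{t+1}=(I-\eta_tH)y_t-\eta_t\varepsilon_t.$$

The sequence $\mathbb E\|x_t\|$ satisfies (A.5) with $\beta=\mu'$. The sequence $\mathbb E\|y_t\|^2$ satisfies it with $\beta=2\mu'$ and last term $o(\eta_t^2)$. Thus $\mathbb E[\|e_t-e_t'\|\mathbf 1_E]=o(\sqrt{\eta_t})$. For $\alpha=1$ these bounds sum to $o(\sqrt T)$. Since $\mathbb P(E)\to1$ as $t_0\to\infty$, it suffices to prove the laws for $e'_t$.

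After scaling, $e'_T$ and the average of $e'_1,\dots,e'_T$ have the form $\sum_iD_{T,i}h_{\rm opt}(W_i)$. The deterministic weights depend only on $H$ and the step sizes. By [1, Appendices A.6–A.7], they satisfy $\max_i\|D_{T,i}\|\to0$ and $\sup_T\sum_i\|D_{T,i}\|^2<\infty$, and $\sum_iD_{T,i}S_{\rm opt}D_{T,i}^\top$ tends to the stated covariance. Lindeberg's theorem for weighted i.i.d. sums finishes the proof. ∎

### A.4 Proof of Theorem 4.3

Fix $a'<\beta'<b$. As $\theta$ ranges over a small closed ball, the functions $e^{-\beta'\|z\|}g(\theta;z)$ and $e^{-\beta'\|z\|}\partial_\theta g(\theta;z)$ form compact sets in the supremum norm. Use finite nets of these sets, together with the test function $e^{\beta'\|z\|}$. This makes $P'g$ and $P'\partial_\theta g$ uniformly as close as we wish to $\nabla F$ and $\nabla^2F$ on the ball, for all $P'$ in a suitable neighborhood.

The perturbed objectives are then uniformly strongly convex on the ball. So $\theta(P')$ exists and is unique. As the neighborhood shrinks, $\theta(P')\to\theta^*$ and $H_{P'}:=P'\partial_\theta g(\theta(P');\cdot)\to H$.

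Put $u=H^{-1}v$, $f=u\cdot h_{\rm opt}$ and $\sigma^2=Qf^2$. By the definition of the projection,

$$Qf=0,\qquad Q(fk)=0\quad(k\in\mathcal N),\qquad Q(f\,u\cdot h_{\theta^*})=\sigma^2.\tag{A.7}$$

**Upper bound.** Fix $\epsilon\in(0,1)$ and choose $k\in\mathcal N$ with $Q(u\cdot h_{\theta^*}-k)^2\le\sigma^2+\epsilon$. The map $z\mapsto\mathbb E(u\cdot h_{\theta^*}-k)^2(z+U)$ is a test function. By Lemma 3.3, we can choose a smaller ball and a neighborhood $\mathcal V$ such that, for all $\theta$ in the ball and $P'\in\mathcal V$, the ball contains $\theta(P')$ and

$$\|I-H^{-1}P'\partial_\theta g(\theta;\cdot)\|\le\epsilon,\qquad\mathbb E_{P'}(u\cdot h_\theta-k)^2(W)\le\sigma^2+2\epsilon.$$

Run SGD with gradient $h_\theta$, projected onto this ball, on the first $\lceil\epsilon T\rceil$ observations. Use steps $c/t$ with a sufficiently large fixed $c$. By (A.4)–(A.5), its output $\tilde\theta$ has mean squared error at most $C/(\epsilon T)$, with $C$ independent of $\epsilon$ and $P'$.

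Let $\hat\vartheta$ be $v\cdot\tilde\theta$ minus the mean of $u\cdot h_{\tilde\theta}-k$ over the remaining observations. Given $\tilde\theta$, its bias is at most $\epsilon\|v\|\|\tilde\theta-\theta(P')\|$. Hence

$$\limsup_T\mathcal R_T(\mathcal V)\le C\epsilon+\frac{\sigma^2+2\epsilon}{1-\epsilon}.$$

**Lower bound along one direction.** Assume $\sigma>0$ and fix $\mathcal V$. Choose $\beta\in(2s,b)$ larger than $\beta'$ and the growth exponents of the test functions defining $\mathcal V$. Write $\mathcal Ax=\nu*x$.

Let $\chi$ be a continuous symmetric probability density supported in the ball of radius $\epsilon$. Define

$$\pi_\epsilon=(1-\epsilon)P*\chi+\epsilon\pi_0,\qquad\pi_0\propto e^{-\beta\|z\|}.$$

For small $\epsilon$, this density satisfies the inequalities defining $\mathcal V$. For $x\in C_c$ with $\int x=0$ and $\mathcal Ax\neq0$, we claim that

$$\liminf_T\mathcal R_T(\mathcal V)\ge\frac{\big(v^\top H_{\pi_\epsilon}^{-1}\int h_{\theta(\pi_\epsilon)}\,\mathcal Ax\big)^2}{\int(\mathcal Ax)^2/\mathcal A\pi_\epsilon}.\tag{A.8}$$

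Let $\pi$ be $\pi_\epsilon$ conditioned on a large ball. Then $|x|\le C\pi$, and for small $|t|$ the functions $\pi+tx$ are compactly supported densities in $\mathcal V$. The observed model has bounded score and continuous Fisher information, equal to $\int(\mathcal Ax)^2/\mathcal A\pi$ at $t=0$. By the implicit function theorem and Lemma 3.3, the target is $C^1$ in $t$, with derivative at zero

$$-v^\top H_\pi^{-1}\int g(\theta(\pi);z)x(z)\,dz=-v^\top H_\pi^{-1}\int h_{\theta(\pi)}\,\mathcal Ax.$$

Apply the van Trees inequality [8] with a smooth prior on $[-t_0,t_0]$, and let $T\to\infty$ and then $t_0\to0$. This gives (A.8) with $\pi$ in place of $\pi_\epsilon$. Now let the conditioning ball grow. The information converges by dominated convergence, since $(\mathcal Ax)^2/\mathcal A\pi\le C\mathcal A|x|$. The derivative also converges, which proves (A.8).

**A nearly least favorable direction.** Put $y=(fQ)*\chi$. By Cauchy–Schwarz, $y^2\le(Q*\chi)\,((f^2Q)*\chi)$. Therefore

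$$\int\frac{y^2}{Q*\chi}\le\sigma^2.$$

Markov's inequality gives $Q*\chi\le C_\epsilon e^{-b\|w\|}$, so $y\in\mathcal H:=L^2(e^{\beta\|w\|}dw)$. The operator $\mathcal A$ is bounded on $\mathcal H$, with norm at most $\mathbb Ee^{\beta\|U\|/2}$.

We show that $y$ lies in the closure of $\mathcal A(C_c)$ in $\mathcal H$. Let $k\in\mathcal H^*=L^2(e^{-\beta\|w\|}dw)$ annihilate $\mathcal A(C_c)$. Then $k*\chi$ is continuous and $O(e^{\beta\|w\|/2})$, and

$$\mathbb E(k*\chi)(z+U)=\int k\,\mathcal A[\chi(\cdot-z)]=0\quad\text{for all }z.$$

So $k*\chi\in\mathcal N$, and (A.7) gives $\int ky=Q(f\,(k*\chi))=0$. The Hahn–Banach theorem now yields $x_n\in C_c$ with $\mathcal Ax_n\to y$ in $\mathcal H$. Since $\int x_n\to\int y=0$, we may subtract $(\int x_n)\chi$ and assume $\int x_n=0$.

We have $\mathcal A\pi_\epsilon\ge c'\epsilon e^{-\beta\|w\|}$ and $\mathcal A\pi_\epsilon\ge(1-\epsilon)Q*\chi$. Along $x_n$, the denominator in (A.8) therefore tends to $\int y^2/\mathcal A\pi_\epsilon\le\sigma^2/(1-\epsilon)$.

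Because $2s<\beta$, each coordinate of $h_\theta$ lies in $\mathcal H^*$. So the numerator tends to the square of

$$v^\top H_{\pi_\epsilon}^{-1}\,Q\big[f\,(h_{\theta(\pi_\epsilon)}*\chi)\big].$$

As $\epsilon\to0$, Lemma 3.3 gives $h_{\theta(\pi_\epsilon)}*\chi\to h_{\theta^*}$ in $L^2(Q)$. By (A.7), the last display tends to $\sigma^2$. Hence $\liminf_T\mathcal R_T(\mathcal V)\ge\sigma^2$. ∎

### A.5 Proof of Theorem 4.4

**Part (a).** Give $U$ a density proportional to $e^{-\lambda_0|u|}$, with $b<\lambda_0<2a$. Let $\pi$ be the standard normal density, and let $\chi$ be a continuous density supported in $[-1,1]$. Put $x_n=\chi(\cdot-n)-\chi$. For fixed $n$ and small $|t|$, the density $\pi+tx_n$ belongs to the stated class.

We have $\mathcal A\pi\ge c'e^{-\lambda_0|w|}$ and $|\mathcal Ax_n|\le C(e^{-\lambda_0|w-n|}+e^{-\lambda_0|w|})$. The Fisher information at zero is thus at most $Ce^{\lambda_0n}$. The minimizer $\mathbb Ee^{aZ}$ has derivative $(e^{an}-1)\int e^{az}\chi(z)\,dz$ in $t$.

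By the van Trees inequality, the lower limit of $T$ times the minimax risk is at least $c'e^{(2a-\lambda_0)n}$ for every $n\ge1$. Let $n\to\infty$.

**Part (b).** We first show that for each integer $j\ge1$ there are arbitrarily large $y$ with

$$\max_{\|x-y\|\le j}|\varphi(x)|\le\|y\|^{-j^2}.\tag{A.9}$$

Otherwise, every large $y$ has a point $x$ within distance $j$ at which $|\varphi(x)|>\|y\|^{-j^2}$. Apply Lemma A.1, with $\delta=\min(1,b/2)/j$, to $\Phi(iy+i\tau(x-y))/\mathbb Ee^{b\|U\|}$. Evaluating at the real point $\tau=\rho$ gives (3.1) for large $y$. For bounded $y$, the left side of (3.1) is continuous and positive, because $\varphi$ is real analytic and $\varphi(0)=1$. So (3.1) would hold, a contradiction.

Choose $y_j$ satisfying (A.9), with $n_j=\|y_j\|\ge2n_{j-1}$ and $n_1\ge2$. The function

$$f(z)=\sum_jn_j^{-j}\sin(y_j\cdot z)$$

is bounded and has bounded derivatives of all orders.

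Fix a large $j$ and write $n=n_j\ge2^j$. Let $X\sim N(0,(\log n)I)$ have density $\pi$, and put

$$P_\pm=(1-n^{-b^2})\delta_0+n^{-b^2}\big(1\pm\sin(y_j\cdot z)\big)\pi(z)\,dz.$$

The inequality $b\|X\|\le b^2\log n+\|X\|^2/(4\log n)$ gives $\mathbb Ee^{b\|X\|}\le2^{d/2}n^{b^2}$. By symmetry of $\pi$, both $P_\pm$ are probability laws in the stated class.

Next,

$$\mathbb E\sin(y_i\cdot X)\sin(y_j\cdot X)=\tfrac12\big(n^{-\|y_i-y_j\|^2/2}-n^{-\|y_i+y_j\|^2/2}\big),$$

and $\|y_i\pm y_j\|\ge n/2$ for $i\ne j$. The two minimizers therefore satisfy $P_+f-P_-f\ge\frac12n^{-j-b^2}$ for large $j$.

The difference of the two observed laws has a density $D$, with

$$|\hat D(x)|\le|\varphi(x)|\big(n^{-\|x-y_j\|^2/2}+n^{-\|x+y_j\|^2/2}\big).$$

By (A.9) and the evenness of $|\varphi|$, we have $|\varphi(x)|\,n^{-\|x\mp y_j\|^2/4}\le n^{-j^2/4}$ for all $x$. Plancherel's theorem gives $\|D\|_{L^2}\le Cn^{-j^2/4}$. Use Cauchy–Schwarz on $\|w\|\le n$ and the exponential moment outside. For large $j$,

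$$\|D\|_{L^1}\le Cn^{d/2-j^2/4}+Ce^{-bn}\le n^{-j^2/5}.$$

For $T=\lfloor n^{j^2/5}\rfloor$, the two sample laws are within total variation $1/2$. Le Cam's two-point bound gives $\mathcal E_T\ge c'n^{-2j-2b^2}$. This is $T^{-o(1)}$ as $j\to\infty$. ∎

## References

[1] *Complex-Corrected Stochastic Gradient Descent for Noisy Observations.* Manuscript.

[2] D. Belomestny and A. Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.* 49:615–649, 2021.

[3] F. Calmon, E. Du, C. Dwork, B. Finley and G. Franguridi. Debiasing functions of private statistics in postprocessing. arXiv:2502.13314, 2025.

[4] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.* 25:463–483, 1954.

[5] *Debiasing Functions of Multiple Private Statistics in Postprocessing.* arXiv:2612.07928, 2026.

[6] J. Dufraiche, P. Mangold, M. Perrot and M. Tommasi. Learning with locally private examples by inverse Weierstrass private stochastic gradient descent. arXiv:2602.16436, 2026.

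[7] L. Ehrenpreis. Solution of some problems of division, IV. *Amer. J. Math.* 82:522–588, 1960.

[8] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79, 1995.

[9] P. Groeneboom and G. Jongbloed. Nonparametric estimation in uniform deconvolution and interval censoring. arXiv:2504.14555, 2025.

[10] E. L. Lehmann and H. Scheffé. Completeness, similar regions, and unbiased estimation, I. *Sankhyā* 10:305–340, 1950.

[11] B. Malgrange. Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution. *Ann. Inst. Fourier* 6:271–355, 1956.

[12] F. Nobile, M. Raviola and N. Schaeffer. Stochastic gradient with least-squares control variates. arXiv:2507.20981, 2025.

[13] S. J. Novick and L. A. Stefanski. Corrected score estimation via complex variable simulation extrapolation. *J. Amer. Statist. Assoc.* 97:472–481, 2002.

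[14] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30:838–855, 1992.

[15] F. Portier and J. Segers. Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56:1168–1186, 2019.

[16] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257, 1971.

[17] J. Söhl and M. Trabs. A uniform central limit theorem and efficiency for deconvolution estimators. arXiv:1208.0687, 2012.

[18] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement-error models. *Comm. Statist. Theory Methods* 18:4335–4358, 1989.

[19] M. Trabs. Information bounds for inverse problems with application to deconvolution and Lévy models. arXiv:1307.6610, 2013.
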